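\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{A Short Proof of Wasserstein Convergence for Decentralized Diffusion Samplers via Posterior Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decentralized diffusion model can be sampled by taking each Euler step with one randomly chosen expert. Tang, Xue, Wang, Zhang and Yin proved that after $N$ steps this sampler is within $\mathcal{O}(N^{-1/2}+\varepsilon)$ of the probability flow in Wasserstein-2 distance, where $\varepsilon$ is the network error. We give a short, self-contained proof. In place of an ODE trajectory, we compare the sampler with a Markov chain that redraws the clean data point from its posterior at every step. This chain has exactly the target marginals, and it is an Euler scheme up to the Taylor remainders of two scalar functions. The proof therefore needs no estimate on the time derivative of the score and no a priori bound on a trajectory. It recovers the original explicit constants and makes the coefficients of $\varepsilon$ and $N^{-1/2}$ independent of the dimension.
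\end{abstract}

\section{Introduction}

Diffusion and flow matching models turn noise into data by integrating a learned velocity field \citep{song2021score,lipman2023flow}. In a \textit{decentralized} model \citep{mcallister2025}, separate experts learn the fields of separate parts of the data, and a router decides which expert to use. Tang et al.\ \citep{tang2026} study the sampler that draws one expert from the router at each step. Their main theorem bounds its Wasserstein-2 ($W_2$) error by $\mathcal{O}(N^{-1/2}+\varepsilon)$ for data with bounded support.

Their proof follows the sampler along a trajectory of the probability flow ODE. Much of the work goes into controlling the acceleration of that trajectory, which requires differentiating the posterior in time, and into bounding both the exact and the numerical path. Yet the theorem concerns only the \emph{law} of the endpoint. This raises a question: \textit{is there a process with the same marginals as the ODE that is easier to compare with the sampler?}

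Such a process is obtained by treating every data point as its own expert and routing with the exact posterior. It makes no discretization error in law. It does have routing noise, but only of the order already present in the sampler. Our contributions are the following.

\begin{itemize}
\item \textbf{A Proof without Trajectory Estimates:} We prove Theorem~1 of \citep{tang2026} under its own assumptions and with its own constants. The only derivative of the denoiser that we estimate is its Jacobian, a multiple of a covariance matrix.
\item \textbf{A Sharper Bound:} The argument gives $W_2\le C(\varepsilon+N^{-1/2}+\sqrt d/N)$, where $C$ does not depend on the dimension $d$. In \citep{tang2026}, both $\varepsilon$ and $N^{-1/2}$ carry a factor of order $\sqrt d$.
\end{itemize}

\section{Related Work}

\subsection{Convergence of ODE-based Samplers}
For a single score and data with bounded support, Beyler and Bach \citep{beyler2025} give a streamlined $W_2$ analysis of the Euler and Heun samplers. St\'ephanovitch \citep{stephanovitch2026} obtains the rate $\sqrt d/N$, up to logarithms, from a sharp regularity theory for the velocity. Both works use regularity of the field in time as well as in space. We use only the standard spatial estimate, a version of which is Lemma~1 of \citep{beyler2025}.

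\subsection{Samplers Based on Posterior Draws}
Our comparison chain is not new. It is the deterministic DDIM update \citep{song2021ddim} with a posterior draw in place of the posterior mean, the substitution behind distributional diffusion models \citep{debortoli2025}. For the linear schedule it is the ideal Difference Transition Matching chain of Shaul et al.\ \citep{shaul2025}. They observe that its mean step is the flow matching Euler step and prove that it approaches flow matching for small steps. This is the closest precedent for our argument. Cavagnari, Savar\'e and Sodini \citep{cavagnari2025} develop a general theory relating Euler schemes with random velocities to the flow of the mean velocity. What we add is the use of the chain as the reference process in the error analysis of a routed sampler.

\subsection{Decentralized Diffusion Models}
McAllister et al.\ \citep{mcallister2025} introduced the architecture, which rests on writing the global velocity as a posterior average of expert velocities. Villagra et al.\ \citep{villagra2026} give a conditional argument that ODE solvers converge to a learned, deterministically routed flow. The only earlier proof we know of the theorem considered here is that of \citep{tang2026}. From it we keep the treatment of routing noise as a martingale difference.

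\section{Notations and Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $\|V\|_2=(\E|V|^2)^{1/2}$ for a random vector $V$. The distance $W_2(\mu,\nu)$ is the infimum of $\|V-V'\|_2$ over pairs with $V\sim\mu$ and $V'\sim\nu$. We use forward time $t\in[0,1]$ throughout; the reverse time of \citep{tang2026} is $1-t$.

\subsection{Mixture Representation of Data Distributions}

\begin{assumption}[Mixture]\label{ass:mix}
The data law on $\R^d$ is $p_0=\sum_{l=1}^L\pi_lp_0^l$, with probability measures $p_0^l$ and positive weights $\pi_l$ of sum one.
\end{assumption}

Let $U\sim p_0$ and $Z\sim\mathcal N(0,I)$ be independent. For a schedule $\alpha_t$ and $\sigma_t=\sqrt{1-\alpha_t^2}$, let $p_t$ be the law of
\[
x_t=\alpha_tU+\sigma_tZ .
\]
These are the marginals of the variance-preserving diffusion. By Bayes' rule, the law of $U$ given $x_t=x$ is
\begin{equation}\label{eq:post}
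P_{x,t}(du)\ \propto\ \exp\Big(\frac{\alpha_t}{\sigma_t^2}\langle x,u\rangle-\frac{\alpha_t^2}{2\sigma_t^2}|u|^2\Big)\,p_0(du).
\end{equation}
Its mean is the denoiser $y(x,t)$. Define $y^l$ in the same way from $p_0^l$, and let $a^l(x,t)$ be the posterior probability of component $l$. Conditioning on the component gives $y=\sum_la^ly^l$.

\subsection{Sampling Dynamics and Algorithms}

Fix a cutoff $\delta\in(0,1)$ and an integer $N\ge1$. Put
\[
T_\delta=1-\delta,\qquad h=T_\delta/N,\qquad t_k=1-kh,\qquad b_t=\dot\alpha_t/\sigma_t^2 .
\]
Since $\dot\sigma_t=-\alpha_t\dot\alpha_t/\sigma_t$, we have
\begin{equation}\label{eq:id}
\dot\alpha_tu+\dot\sigma_tz=b_t(u-\alpha_tx)\qquad\text{whenever }x=\alpha_tu+\sigma_tz .
\end{equation}

\begin{definition}[Probability Flow ODE]
The exact velocity is
\begin{equation}\label{eq:v}
v(x,t)=b_t\big(y(x,t)-\alpha_tx\big).
\end{equation}
Let $X_t$ solve $\dot X_t=v(X_t,t)$ backward from $X_1\sim\mathcal N(0,I)$, and let $\mu_*$ be the law of $X_\delta$.
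\end{definition}

By Tweedie's formula $\nabla\log p_t=(\alpha_ty-x)/\sigma_t^2$, the field \eqref{eq:v} is the field $(\dot\alpha_t/\alpha_t)(x+\nabla\log p_t)$ of \citep{tang2026}, extended continuously to $t=1$.

\begin{definition}[Routed Sampler]
Let $y_\theta^l$ be measurable learned denoisers, and let $a_\phi=(a_\phi^l)_l$ be a measurable router whose values are probability vectors. Start from $\hat x_0\sim\mathcal N(0,I)$. At step $k$, draw $l_k$ from $a_\phi(\hat x_k,t_k)$ and set
\begin{equation}\label{eq:sampler}
\hat x_{k+1}=\hat x_k-hb_{t_k}\big(\hat U_k-\alpha_{t_k}\hat x_k\big),\qquad \hat U_k=y_\theta^{l_k}(\hat x_k,t_k).
\end{equation}
Let $\hat\mu_N$ be the law of $\hat x_N$, and write $\bar y=\sum_la_\phi^ly_\theta^l$ for the mean prediction.
\end{definition}

\section{Convergence Theory}

\subsection{Assumptions}
The hypotheses are those of \citep{tang2026}, except that $p_0$ need not have a density.

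\begin{assumption}[Bounded Support]\label{ass:supp}
$|U|\le R$ almost surely.
\end{assumption}

\begin{assumption}[Noise Schedule]\label{ass:sched}
The function $\alpha\in C^2[0,1]$ is nonincreasing, with $\alpha_0=1$, $\alpha_1=0$, $|\dot\alpha|\le C_{\alpha,1}$ and $|\ddot\alpha|\le C_{\alpha,2}$. At the cutoff, $\sigma_\delta>0$.
\end{assumption}

In \citep{tang2026}, the condition $\sigma_\delta>0$ follows from the strict negativity of the drift coefficient.

\begin{assumption}[Network Error]\label{ass:nn}
On $\R^d\times[\delta,1]$ and for every $l$, we have $|a_\phi^l-a^l|\le\varepsilon_a$ and $|y_\theta^l-y^l|\le\varepsilon_y$, where $\varepsilon_a,\varepsilon_y\le\varepsilon\le1$.
\end{assumption}

\subsection{Main Convergence Result}

Let $\kappa=C_{\alpha,1}/\sigma_\delta^2$, so that $|b_t|\le\kappa$ on $[\delta,1]$. Define
\begin{gather*}
\Lambda=\kappa\alpha_\delta\Big(1+\frac{R^2}{\sigma_\delta^2}\Big),\qquad
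S=\int_0^{T_\delta}e^{2\Lambda s}\,ds,\qquad
A=\kappa(1+LR),\qquad B=\kappa(1+2R),\\
K=\frac12\Big[C_{\alpha,2}R+\Big(\frac{\alpha_\delta C_{\alpha,2}}{\sigma_\delta}+\frac{C_{\alpha,1}^2}{\sigma_\delta^3}\Big)\sqrt d\Big].
\end{gather*}

\begin{theorem}[Wasserstein-2 Convergence]\label{thm:main}
Under Assumptions \ref{ass:mix}--\ref{ass:nn}, for every $N\ge1$,
\begin{equation}\label{eq:main}
W_2(\hat\mu_N,\mu_*)\le\sqrt S\,\big(A\varepsilon+B\sqrt h+Kh\big).
\end{equation}
In particular, with the constants of \citep{tang2026}, recalled in Section~\ref{sec:const},
\begin{equation}\label{eq:source}
W_2^2(\hat\mu_N,\mu_*)\le\mathcal S(T_\delta)\Big[\mathcal C_{\mathrm{approx}'}\,\varepsilon^2+\frac{\mathcal C_{\mathrm{disc}'}}{N}\Big].
\end{equation}
\end{theorem}

Inequality \eqref{eq:source} is Theorem~1 of \citep{tang2026}.

\section{Proof of the Main Theorem}

\subsection{Properties of the Velocity Field}

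The next two facts are standard. The second is the property for which the probability flow ODE was designed \citep{song2021score,lipman2023flow}. We prove both to keep the argument self-contained.

\begin{lemma}[Pointwise Bounds]\label{lem:point}
On $\R^d\times[\delta,1]$, the field $v$ is $C^1$ and is $\Lambda$-Lipschitz in $x$. Moreover, $|y_\theta^l|\le R+1$ and $|\bar y-y|\le(1+LR)\varepsilon$.
\end{lemma}

\begin{proof}
Bounded support allows differentiation under the integral in \eqref{eq:post}. So $v$ is $C^1$, and $\nabla_xy=(\alpha_t/\sigma_t^2)\Cov(P_{x,t})$. This covariance has operator norm at most $R^2$, which gives the Lipschitz bound by \eqref{eq:v}. Each $y^l$ is a mean of points of norm at most $R$. The remaining claims follow from this and from
\[
\bar y-y=\sum_la_\phi^l(y_\theta^l-y^l)+\sum_l(a_\phi^l-a^l)y^l.\qedhere
\]
\end{proof}

\begin{lemma}[Law of the Exact Solution]\label{lem:law}
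$\mu_*=p_\delta$.
\end{lemma}

\begin{proof}
Let $\Psi_t(x)$ be the position at time $\delta$ of the ODE solution that is at $x$ at time $t$. By Lemma~\ref{lem:point}, the flow is global and $C^1$. For $\varphi\in C_c^1(\R^d)$, the function $g(x,t)=\varphi(\Psi_t(x))$ is therefore $C^1$ with compact support in $\R^d\times[\delta,1]$. It is constant along solutions, so $\partial_tg=-\langle\nabla g,v\rangle$. By \eqref{eq:id}, $\E[\dot x_t\mid x_t]=v(x_t,t)$, and hence
\[
\frac{d}{dt}\E\,g(x_t,t)=\E\big\langle\nabla g(x_t,t),\,\dot x_t-v(x_t,t)\big\rangle=0 .
\]
The values of $\E\,g(x_t,t)$ at $t=\delta$ and $t=1$ are $\int\varphi\,dp_\delta$ and $\int\varphi\,d\mu_*$.
\end{proof}

\subsection{Distribution-Level Analysis: Coupling with an Exact Chain}\label{sec:proof}

\textbf{Step 1: A Chain with Exact Marginals.}
Set $Y_0=\hat x_0$, and let $\F_k$ be generated by $\hat x_0$ and all draws made before step $k$. Given $\F_k$, draw $U_k\sim P_{Y_k,t_k}$ independently of $l_k$. Define $Z_k$ and then $Y_{k+1}$ by
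\begin{equation}\label{eq:chain}
Y_k=\alpha_{t_k}U_k+\sigma_{t_k}Z_k,\qquad Y_{k+1}=\alpha_{t_{k+1}}U_k+\sigma_{t_{k+1}}Z_k .
\end{equation}
If $Y_k\sim p_{t_k}$, then $(Y_k,U_k)$ has the law of $(x_{t_k},U)$. Thus $(U_k,Z_k)$ has the law of $(U,Z)$, and $Y_{k+1}\sim p_{t_{k+1}}$. Since $Y_0\sim\mathcal N(0,I)=p_1$, this holds at every step. With $e_k=\hat x_k-Y_k$, Lemma~\ref{lem:law} gives
\begin{equation}\label{eq:couple}
W_2(\hat\mu_N,\mu_*)\le\|e_N\|_2 .
\end{equation}

\medskip\noindent
\textbf{Step 2: The Chain Is Almost an Euler Scheme.}
The two expressions in \eqref{eq:chain} differ only in their scalar coefficients. Taylor's formula for $\alpha$ and $\sigma$, together with \eqref{eq:id}, gives
\begin{equation}\label{eq:euler}
Y_{k+1}=Y_k-hb_{t_k}\big(U_k-\alpha_{t_k}Y_k\big)+r_k,\qquad\|r_k\|_2\le Kh^2 .
\end{equation}
Indeed, $|r_k|\le\frac{h^2}{2}\big(|U_k|\max_{[\delta,1]}|\ddot\alpha|+|Z_k|\max_{[\delta,1]}|\ddot\sigma|\big)$, where $|U_k|\le R$, $\|Z_k\|_2=\sqrt d$ and $\ddot\sigma=-\alpha\ddot\alpha/\sigma-\dot\alpha^2/\sigma^3$.

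\medskip\noindent
\textbf{Step 3: One-Step Comparison.}
Write $t=t_k$. The difference $\hat U_k-U_k$ has norm at most $1+2R$, and its conditional mean given $\F_k$ is $\bar y(\hat x_k,t)-y(Y_k,t)$. Let $\xi_k$ be the difference minus this mean. Then $\E[\xi_k\mid\F_k]=0$ and $\|\xi_k\|_2\le1+2R$. Subtracting \eqref{eq:euler} from \eqref{eq:sampler},
\[
e_{k+1}=\Big\{e_k-h\big[v(\hat x_k,t)-v(Y_k,t)\big]\Big\}-hb_t\xi_k-\Big\{hb_t(\bar y-y)(\hat x_k,t)+r_k\Big\}.
\]
The first brace is $\F_k$-measurable, hence orthogonal to $\xi_k$ in $L^2$. With $q=1+\Lambda h$, Lemma~\ref{lem:point} and the triangle inequality give
\begin{equation}\label{eq:rec}
\|e_{k+1}\|_2\le\sqrt{q^2\|e_k\|_2^2+B^2h^2}+h(A\varepsilon+Kh).
\end{equation}
Since $e_0=0$, this also shows inductively that every $e_k$ lies in $L^2$.

\medskip\noindent
\textbf{Step 4: Summation.}
Recursions of this form are familiar from Langevin sampling with noisy gradients \citep{dalalyan2019}. For $a\ge0$ we have $\sqrt{(a+c)^2+s^2}\le a+\sqrt{c^2+s^2}$, so induction on \eqref{eq:rec} yields
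\[
\|e_n\|_2\le(A\varepsilon+Kh)\,h\sum_{j<n}q^j+B\sqrt h\,\Big(h\sum_{j<n}q^{2j}\Big)^{1/2},\qquad n\le N.
\]
Since $q^{2j}\le e^{2\Lambda jh}$, we have $h\sum_{j<n}q^{2j}\le S$. Cauchy--Schwarz and $nh\le1$ then give $h\sum_{j<n}q^j\le\sqrt S$. Together with \eqref{eq:couple}, this proves \eqref{eq:main}.\qed

\subsection{Stability Factor and Error Constants}\label{sec:const}

To obtain \eqref{eq:source}, it remains to compare constants. In our notation, those of \citep[Appendix~D]{tang2026} are
\[
\mathcal C_{\mathrm{approx}'}=8C_{NN}^2\big(1+2(\sqrt d+R)^2\big),\qquad
\mathcal C_{\mathrm{disc}'}=T_\delta\big(C_{\mathcal M}(1+d)+2C_{\mathrm{trunc}}(\sqrt d)^2\big),
\]
where $M=\kappa(1+R+R^2/\sigma_\delta^2)$, $M'=M+\kappa\varepsilon_y$, and
\begin{gather*}
C_{NN}=LM+\kappa,\qquad C_{\mathcal M}=2M'^2\big(1+2e^{3M'+2M'^2}\big),\\
C_{\mathrm{trunc}}(r)=\tfrac12\big[(C_{1,\delta}+\Lambda M)(r+R)+C_{0,\delta}+\Lambda M\big],\\
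C_{1,\delta}=\frac{\alpha_\delta C_{\alpha,2}}{\sigma_\delta^2}+\kappa^2(1+\alpha_\delta^2)\Big(1+\frac{R^2}{\sigma_\delta^2}\Big),\qquad
C_{0,\delta}=\frac{C_{\alpha,2}R}{\sigma_\delta^2}+2\kappa^2\alpha_\delta R\Big(1+\frac{R^2}{\sigma_\delta^2}\Big).
\end{gather*}
Their stability factor is $\mathcal S(T_\delta)=\int_0^{T_\delta}e^{\tilde C_1s}ds$. Their Lipschitz constant $L_{x,\delta}$ is our $\Lambda$, and $\tilde C_1$ is $2\Lambda$ plus nonnegative terms.

Because $\alpha$ falls from $1$ to $0$ in unit time, $C_{\alpha,1}\ge1$, and so $M'\ge1$. Using also $\sigma_\delta\le1$, we read off
\begin{equation}\label{eq:compare}
S\le\mathcal S(T_\delta),\quad A\le C_{NN},\quad 4B^2\le16M'^2\le C_{\mathcal M},\quad
K\le\tfrac12\big(C_{0,\delta}+C_{1,\delta}\sqrt d\big)\le C_{\mathrm{trunc}}(\sqrt d).
\end{equation}
Since $h\le1$, the square of the right side of \eqref{eq:main} is at most $S\,[4A^2\varepsilon^2+(4B^2+2K^2)h]$. By \eqref{eq:compare}, this gives \eqref{eq:source} and completes the proof of Theorem~\ref{thm:main}.\qed

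\section{Discussion and Limitations}

\textbf{What the Proof Removes.}
The table lists the estimates of \citep{tang2026} that are no longer needed, with the appendices in which they appear there.

\begin{center}
\begin{tabular}{p{0.47\textwidth}p{0.45\textwidth}}
\toprule
Estimate in \citep{tang2026} & Why it is unnecessary here\\
\midrule
Time derivatives of the denoiser, score and velocity; truncation error of the ODE (A.2, A.3, B.3, C.3) & During a step of the chain, only the scalars $\alpha_t$ and $\sigma_t$ change.\\[3pt]
Dissipativity and a bound on the exact trajectory (C.2) & Each $Z_k$ is exactly standard Gaussian.\\[3pt]
Linear growth of the fields and moments of the sampler (B.2, B.4, C.2) & All experts share the term $-\alpha_tx$, so bias and noise involve only bounded vectors.\\[3pt]
Integration of the constants over the initial point (D.2) & No constant depends on the initial point.\\
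\bottomrule
\end{tabular}
\end{center}

\noindent
\textbf{Individual Trajectories.}
Our coupling bypasses Theorem~2 of \citep{tang2026}, the bound for a fixed initial point from which their main theorem is deduced. Appendix~\ref{app} shows that Steps 3 and 4 also yield that bound. There we do differentiate the denoiser in time. Theorem~\ref{thm:main} does not use the appendix.

\medskip\noindent
\textbf{Remaining Limitations.}
As in \citep{tang2026}, the network errors are measured uniformly, and the stability factor is exponential in $R^2/\sigma_\delta^4$. The noise of the chain contributes a term $\sqrt h$ even for a single expert, where Euler's method has order one. We make no claim that $N^{-1/2}$ is the optimal rate in $W_2$.

\section{Conclusion}
The routed sampler and the posterior resampling chain both take Euler steps toward a bounded random point, and their mean velocity fields agree up to $\mathcal O(\varepsilon)$. The chain ends exactly at the target law. Subtracting the two updates gives the $\mathcal O(N^{-1/2}+\varepsilon)$ guarantee of \citep{tang2026}, with the dimension appearing only at order $1/N$.

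\begin{thebibliography}{99}

\bibitem{tang2026}
C.~Tang, X.~Xue, F.~Wang, C.~Zhang and H.~Yin.
Wasserstein convergence of ODE-based samplers in decentralized diffusion model via velocity field decomposition. arXiv:2606.15835, 2026.

\bibitem{song2021score}
Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon and B.~Poole.
Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.

\bibitem{lipman2023flow}
Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel and M.~Le.
Flow matching for generative modeling. \emph{ICLR}, 2023.

\bibitem{mcallister2025}
D.~McAllister, M.~Tancik, J.~Song and A.~Kanazawa.
Decentralized diffusion models. \emph{CVPR}, 2025.

\bibitem{beyler2025}
E.~Beyler and F.~Bach.
Convergence of deterministic and stochastic diffusion-model samplers: A simple analysis in Wasserstein distance. arXiv:2508.03210, 2025.

\bibitem{stephanovitch2026}
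A.~St\'ephanovitch.
Lipschitz regularity in flow matching and diffusion models: Sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.

\bibitem{song2021ddim}
J.~Song, C.~Meng and S.~Ermon.
Denoising diffusion implicit models. \emph{ICLR}, 2021.

\bibitem{debortoli2025}
V.~De~Bortoli, A.~Galashov, J.~S. Guntupalli, G.~Zhou, K.~Murphy, A.~Gretton and A.~Doucet.
Distributional diffusion models with scoring rules. \emph{ICML}, 2025.

\bibitem{shaul2025}
N.~Shaul, U.~Singer, I.~Gat and Y.~Lipman.
Transition matching: Scalable and flexible generative modeling. arXiv:2506.23589, 2025.

\bibitem{cavagnari2025}
G.~Cavagnari, G.~Savar\'e and G.~E. Sodini.
Stochastic Euler schemes and dissipative evolutions in the space of probability measures. arXiv:2505.20801, 2025.

\bibitem{villagra2026}
M.~Villagra, B.~Roy, R.~Seraj and Z.~Jiang.
Expert-data alignment governs generation quality in decentralized diffusion models. arXiv:2602.02685, 2026.

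\bibitem{dalalyan2019}
A.~S. Dalalyan and A.~Karagulyan.
User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. \emph{Stochastic Processes and their Applications}, 129(12):5278--5311, 2019.

\end{thebibliography}

\appendix

\section{Trajectory-Level Analysis}\label{app}

For completeness we recover Theorem~2 of \citep{tang2026}. The acceleration estimate below is a condensed form of their calculation.

\begin{theorem}[Mean Square Error from a Fixed Initial Point]
Let Assumptions \ref{ass:mix}--\ref{ass:nn} hold, let $\hat x_0=X_1=z$, and let $h\le h_0$. Put $R_0=|z|+R$ and $K_z=C_{\mathrm{trunc}}(|z|)$. Then
\[
\max_{k\le N}\E|\hat x_k-X_{t_k}|^2\le\mathcal S(T_\delta)\Big[2C_{NN}^2(1+h_0)^2(1+2R_0^2)\,\varepsilon^2+\big(C_{\mathcal M}(1+|z|^2)+(1+h_0)K_z^2\big)h\Big].
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: Acceleration.}
By \eqref{eq:v}, $\frac{d}{dt}(X_t/\sigma_t)=y(X_t,t)\frac{d}{dt}(\alpha_t/\sigma_t)$. The ratio $\alpha_t/\sigma_t$ is monotone and vanishes at $t=1$, so $|X_t|\le\sigma_t|z|+\alpha_tR\le R_0$. Differentiating \eqref{eq:post} and \eqref{eq:v} in $t$ gives
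\[
\partial_tv=\Big(\frac{\ddot\alpha}{\sigma^2}+2\alpha b^2\Big)y-\Big(\frac{\alpha\ddot\alpha}{\sigma^2}+(1+\alpha^2)b^2\Big)x+\frac{b^2}{\sigma^2}\Cov_{u\sim P_{x,t}}\big(u,\,(1+\alpha^2)\langle x,u\rangle-\alpha|u|^2\big).
\]
By Cauchy--Schwarz, $|\Cov(u,G(u))|\le R\sup_{|u|\le R}|G(u)|$ for a scalar function $G$. Hence $|\partial_tv|\le C_{1,\delta}|x|+C_{0,\delta}$. Also $|v|\le M(1+|x|)$, so $|\ddot X_t|=|\partial_tv+(\nabla_xv)v|\le2K_z$.

\textbf{Step 2: Recursion.}
Take $Y_k=X_{t_k}$ and $U_k=y(Y_k,t_k)$. By Taylor's formula, \eqref{eq:euler} holds with $K_z$ in place of $K$. Apart from \eqref{eq:euler}, Steps 3 and 4 of Section~\ref{sec:proof} require of the adapted process $Y$ only that $Y_0=\hat x_0$, $|U_k|\le R$ and $\E[U_k\mid\F_k]=y(Y_k,t_k)$. These all hold, so
\[
\E|\hat x_k-X_{t_k}|^2\le S\big(A\varepsilon+B\sqrt h+K_zh\big)^2\le S(1+h)\big(2A^2\varepsilon^2+2B^2h+K_z^2h\big),
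\]
where we used $(a+c)^2\le(1+h)(a^2+c^2/h)$. The first three comparisons in \eqref{eq:compare} and $h\le\min\{h_0,1\}$ finish the proof.
\end{proof}

\end{document}
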